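# GraphAP: Training Smooth GNNs on Large Graphs from One Sampled Path per Iteration at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature momentum allows a graph neural network (GNN) to be trained with one sampled neighbor per layer, but its stated rate for depth $K$ is $\epsilon^{-(K+2)}$. We ask how fast any method can be under this budget. We propose GraphAP, which pairs a slowly moving *anchor* at each node with a noisy *probe* of the anchor's error. Suppose that the layers have bounded first and second derivatives and Lipschitz second derivatives. Then, on any graph with $n$ nodes, GraphAP finds an $\epsilon$-stationary point of the full-neighborhood loss from $O(n\epsilon^{-2}+n^{1/3}\epsilon^{-3})$ sampled paths. The constant does not depend on the node degrees. It is polynomial in the depth, the regularity bounds and the product of the layers' Lipschitz constants. For $n\ge\epsilon^{-3/2}$ the bound is $O(n\epsilon^{-2})$. In that regime we prove it optimal, up to a power of $\log n$ and the dependence on depth, among methods that access the network only along one random path per iteration.

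## 1 Introduction

The output of a depth-$K$ GNN at a node depends on its entire $K$-hop neighborhood. Sampling a few neighbors per node (Hamilton et al., 2017) leaves the cost exponential in $K$. Sampling a single path removes this explosion, but the layers are nonlinear, so the resulting gradient is biased.

Yu et al. (2022) addressed the bias with feature momentum, a moving average of the sampled messages at each node. In their experiments, GraphFM-IB with one sampled neighbor performs about as well as training with large neighborhoods. Their theorem is much weaker than this observation. It states a bound of $O(\epsilon^{-(K+2)})$ iterations, with constants of order $(n^2/B)^K$ for batch size $B$. Even for one aggregation layer, the best rate we know of with a constant number of samples per iteration is $O(n\epsilon^{-3})$ (Jiang et al., 2022; 2026a). Full-batch gradient descent needs only $O(\epsilon^{-2})$ epochs, but each of them reads every edge.

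We show that, for smooth networks on large graphs, one neighbor per layer suffices to match this number of epochs. Here an epoch means $n$ sampled paths.

* **Upper bound (Theorem 1).** For layers with bounded derivatives and Lipschitz second derivatives, GraphAP needs $O(n\epsilon^{-2}+n^{1/3}\epsilon^{-3})$ iterations. Each iteration costs $O(K)$ layer evaluations. The method makes no full pass and does not need to know how often nodes are visited. The constant is polynomial in $K$ whenever the regularity bounds and the product of the layers' Lipschitz constants are.
* **Lower bound (Theorem 2).** For $n\ge\epsilon^{-3/2}$ and regularity bounds polylogarithmic in $n$, every one-path method needs $\Omega(n\epsilon^{-2})$ iterations. This holds even with uniform sampling, unlimited memory and derivatives of all orders.

| Method | Aggregation layers | Lipschitz derivative | Iterations |
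|---|---|---|---|
| GraphFM-IB (Yu et al., 2022) | any | first | $n^{O(K)}\epsilon^{-(K+2)}$ |
| SOX (Wang & Yang, 2022) | 1 | first | $n\epsilon^{-4}$ |
| MSVR (Jiang et al., 2022; 2026a) | 1 | first | $n\epsilon^{-3}$ |
| **GraphAP** | any | second | $n\epsilon^{-2}+n^{1/3}\epsilon^{-3}$ |
| **Lower bound**, $n\ge\epsilon^{-3/2}$ | already 1 | second | $n\epsilon^{-2}$ |

As the table shows, we assume one more derivative than the earlier bounds do. Like them, our result does not cover ReLU.

## 2 Related Work

**Historical embedding methods** replace part of the computation by stored values. VR-GCN (Chen et al., 2018), GNNAutoScale (Fey et al., 2021) and LMC (Shi et al., 2023) read the stored values of all neighbors of a batch, so their cost grows with the degree. LMC has an $O(\epsilon^{-6})$ guarantee. GraphFM-OB (Yu et al., 2022) applies momentum to out-of-batch nodes, without a convergence theorem. A different out-of-batch momentum is central to our method.

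**Compositional methods** track the inner values of a nested objective. With one block per level, they attain $O(\epsilon^{-4})$ (Jiang et al., 2026b), or $O(\epsilon^{-3})$ with variance reduction (Zhang & Xiao, 2021). With $n$ sampled blocks and one inner level, the problem is finite-sum coupled compositional optimization, which is our case $K=1$. Correcting a moving average by a derivative is a known idea. It appears for inner values in Ruszczyński (2021), Balasubramanian et al. (2022) and Jiang et al. (2022), and for gradients in Tran & Cutkosky (2022). We use both forms, together with the normalized step of Cutkosky & Mehta (2020).

**Resampling methods** draw many neighbors of the same node. Examples are extrapolation (He & Kasiviswanathan, 2023) and multilevel Monte Carlo (Syed & Wang, 2023; Şen et al., 2026). Their rates need not depend on $n$, and our lower bound does not apply to them. However, they branch at each layer, and Syed & Wang note that their cost is exponential in the depth. Our probe is a form of the classical one-step correction of a plug-in estimate, which Grill et al. (2019) also use recursively in planning. The difficulty here is to perform this correction without a second sample, while the weights move.

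## 3 The Proposed Anchor and Probe Method

**Notations.** Let $[n]$ be the set of nodes, $w$ the weights and $h_v^0=x_v$ the input features. Layer $k$ has a row-stochastic matrix $P^k$ and message maps $\phi^k_{vu}$. The full-neighborhood embeddings and the loss are

$$
h_v^k(w)=\sum_u P^k_{vu}\,\phi^k_{vu}\big(w,h_u^{k-1}(w)\big),\qquad F(w)=\sum_v\pi_v^K\,\ell_v\big(w,h_v^K(w)\big),
\tag{1}
$$

where $\pi^K$ is a distribution on the training nodes. A *path* is drawn by $v_K\sim\pi^K$ and $v_{k-1}\sim P^k_{v_k\cdot}$. We write $\pi^k$ for the law of $v_k$ and ignore nodes with $\pi_v^k=0$. A message map may also depend on fresh randomness drawn with $u$. In that case (1) includes its expectation, and the analysis is unchanged. All norms are Euclidean or operator norms.

**Assumption 1.** There are $M\ge1$, radii $R_0,\dots,R_K\le M$ and numbers $\lambda_k\ge1$ with $\prod_k\lambda_k\le M$ such that the following hold.

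1. $\|x_v\|\le R_0$ for all $v$, and $F(w_0)-\inf F\le M$.
2. For all $w$ and $\|z\|\le R_{k-1}$, we have $\|\phi^k_{vu}(w,z)\|\le R_k-1$ and $\|\partial_z\phi^k_{vu}(w,z)\|\le\lambda_k$.
3. On the same set, the first and second derivatives of $\phi^k_{vu}$ in $(w,z)$ have norm at most $M$, and the second derivative is $M$-Lipschitz. The same holds for $\ell_v$ when $\|z\|\le R_K$.

For example, take the mean aggregator and $\phi^k_{vu}(w,z)=\sigma(W^kz)$, with $\sigma$ equal to tanh, softplus or GELU. The assumption holds for a smooth nonnegative loss if $W^k$ is a bounded function of $w$ with three bounded derivatives. Then $h^k_v$ is the aggregated feature that GraphFM-IB tracks.

**Motivation of Algorithmic Design.** To reach stationarity, the weights may have to travel a distance of order $1/\epsilon$. Keeping an embedding accurate to $\epsilon$ takes about $\epsilon^{-2}$ samples per unit of distance. This accounts for the rate $n\epsilon^{-3}$.

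We instead keep an anchor $c_v^k$ that is accurate only to about $\sqrt\epsilon$, which takes $\epsilon^{-1}$ samples per unit of distance. We then expand the gradient to first order around the anchors, leaving a remainder of order $\epsilon$. The expansion is linear in the anchor errors, so a very noisy estimate of each error is enough. This estimate is the probe.

The probe multiplies a sampled derivative, so taking both from the same path would bias the product. We therefore store the probe and use it at the node's next visit. The analysis must allow for the weights having depended on that sample in the meantime. It must also handle very unequal visit rates without losing a constant factor at each layer.

### 3.1 Probes for In-Batch Nodes

Given a path, put $z_0=x_{v_0}$ and $z_k=c^k_{v_k}$. Let $f_k$, $A_k$ and $B_k$ be the value, the $z$-Jacobian and the $w$-Jacobian of $\phi^k_{v_kv_{k-1}}$ at $(w,z_{k-1})$. Starting from $J_0=0$ and $r_0=0$, define

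$$
J_k=A_kJ_{k-1}+B_k,\qquad r_k=A_kr_{k-1}+f_k-z_k .
\tag{2}
$$

Thus $J_k$ estimates the Jacobian of $h^k_{v_k}$, and $r_k$ estimates the error $h^k_{v_k}-c^k_{v_k}$. Backpropagation along the path gives

$$
g(w,z_1,\dots,z_K)=\nabla_w\ell_{v_K}(w,z_K)+J_K^\top\nabla_z\ell_{v_K}(w,z_K).
$$

Let $\delta$ be the current weight step and $\alpha$ the gradient momentum. With the probes $Y_v^k$ stored at earlier visits, our gradient estimator is

$$
G=g+\partial_wg\,\frac{\delta}{\alpha}+\sum_{k=1}^K\partial_{z_k}g\;Y^k_{v_k}.
\tag{3}
$$

Each node on the path then stores the new probe $r_k+J_k\delta/\alpha$.

### 3.2 Feature Momentum for Out-of-Batch Nodes

A visited node also stores a target $U^k_{v_k}=f_k+J_k\delta/\beta$. In every iteration, *every* node moves its anchor toward its latest target:

$$
c_v^k\leftarrow(1-\beta)c_v^k+\beta U_v^k .
\tag{4}
$$

All anchors therefore forget at the same rate, however often they are visited. The update costs nothing between visits. A target is constant there, so $j$ pending steps reduce to $c\leftarrow U+(1-\beta)^j(c-U)$.

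**Algorithm 1: GraphAP**

**Require:** $w_0,\alpha,\beta,\eta,T$. Set $m_0=0$ and $c_v^k=U_v^k=Y_v^k=0$ for all $v$ and all $k\ge1$.

For $t=0,\dots,T-1$:

1. Set $\delta_t=-\eta\,m_t/\|m_t\|$, or $\delta_t=0$ if $m_t=0$.
2. Draw a path. At $w_t$, compute $f_k$, $r_k$ and $J_k\delta_t$ by (2), and $G_t$ by (3).
3. Apply (4) lazily to all nodes.
4. For each $k$, store $U^k_{v_k}=f_k+J_k\delta_t/\beta$ and $Y^k_{v_k}=r_k+J_k\delta_t/\alpha$.
5. Set $m_{t+1}=(1-\alpha)m_t+\alpha G_t$ and $w_{t+1}=w_t+\delta_t$.

**Return** $w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

The memory is three feature vectors and a time stamp per node and layer. No Jacobian is formed. The correction in (3) is one directional derivative of backpropagation, and costs about as much as a Hessian-vector product (Pearlmutter, 1994).

**Convergence Analysis.** Our main result is proved in Appendix A.

**Theorem 1.** *Under Assumption 1 there is $C\ge1$, bounded by a fixed polynomial in $K$ and $M$, with the following property. If $0<\beta\le\alpha\le1$, $\beta\le1/n$ and $\eta=\beta/(2K^3M^4)$, then GraphAP satisfies*

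$$
\mathbb E\|\nabla F(w_\tau)\|\le C\Big(\frac1{\beta T}+n\beta+\sqrt\alpha+\frac{\beta\sqrt{n\beta}}{\alpha}\Big).
\tag{5}
$$

*For $\epsilon\in(0,1]$, put $\epsilon'=\epsilon/(4C)$, $\alpha=\epsilon'^2$ and $\beta=\min\{\epsilon'/n,\ \epsilon'^2n^{-1/3}\}$. Then $\mathbb E\|\nabla F(w_\tau)\|\le\epsilon$ for*

$$
T=\Big\lceil\frac1{\beta\epsilon'}\Big\rceil\le\operatorname{poly}(K,M)\Big(\frac n{\epsilon^2}+\frac{n^{1/3}}{\epsilon^3}\Big).
$$

## 4 A Lower Bound for One-Path Methods

A *one-path method* knows the graph and receives one fresh random path per iteration. During that iteration it may adaptively query up to $n$ weight vectors $w$. For each of them it learns the values and all derivatives of the message maps and the loss on that path, at $(w,z)$ for every $z$. It has no other access to these maps. Its memory, computation and randomness are unrestricted. GraphAP is a one-path method that makes one query per iteration.

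**Theorem 2.** *There are absolute constants $c_*,C_*,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-3/2}$. Take $K=1$, the complete graph with loops, and uniform node and neighbor sampling. For every one-path method that uses at most $c_*n\epsilon^{-2}$ iterations, there is a network satisfying Assumption 1 with $M=(\log n)^{C_*}$ on which its output $\hat w$ has $\mathbb E\|\nabla F(\hat w)\|>\epsilon$.*

On this class, Theorem 1 gives $n\epsilon^{-2}(\log n)^{O(1)}$ iterations, so the two bounds match up to a power of $\log n$.

The hard network uses edge-dependent messages and has width $O(\epsilon^{-1}\log^2n)$. It is not a standard architecture. Like the constructions of Carmon et al. (2020) and Arjevani et al. (2023), it hides a chain of directions that must be found in order. We split each direction into parity shares and hide the shares in the neighbor sampling noise. There are about $1/\epsilon$ directions, and each takes about $n/\epsilon$ paths to find. The proof is in Appendix B.

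## 5 Conclusion

For GNNs satisfying Assumption 1 on graphs with $n\ge\epsilon^{-3/2}$ nodes, one path per iteration suffices to reach $\epsilon$-stationarity in $O(\epsilon^{-2})$ epochs. No one-path method improves this dependence on $n$ and $\epsilon$ by more than logarithmic factors. We do not know whether the term $n^{1/3}\epsilon^{-3}$ is necessary on smaller graphs. We have not evaluated the method experimentally.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Balasubramanian, K., Ghadimi, S., Nguyen, A. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.

Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Chen, J., Zhu, J., Song, L. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.

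Cutkosky, A., Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.

Fey, M., Lenssen, J., Weichert, F., Leskovec, J. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. *ICML*, 2021.

Grill, J.-B., Domingues, O., Ménard, P., Munos, R., Valko, M. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

Hamilton, W., Ying, R., Leskovec, J. Inductive representation learning on large graphs. *NeurIPS*, 2017.

He, L., Kasiviswanathan, S. Debiasing conditional stochastic optimization. *NeurIPS*, 2023.

Jiang, W., Li, G., Wang, Y., Zhang, L., Yang, T. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.

Jiang, W., Yang, S., Wang, Y., Zhang, L., Li, Z. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026a.

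Jiang, W., Yan, R., Yang, S., Wan, Y., Zhang, L., Li, Z. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026b.

Pearlmutter, B. Fast exact multiplication by the Hessian. *Neural Comput.*, 1994.

Ruszczyński, A. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM J. Control Optim.*, 2021.

Şen, B., Hu, Y., Kuhn, D. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

Shi, Z., Liang, X., Wang, J. LMC: Fast training of GNNs via subgraph sampling with provable convergence. *ICLR*, 2023.

Syed, Y., Wang, G. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

Tran, H., Cutkosky, A. Better SGD using second-order momentum. *NeurIPS*, 2022.

Wang, B., Yang, T. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, 2022.

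Yu, H., Wang, L., Wang, B., Liu, M., Yang, T., Ji, S. GraphFM: Improving large-scale GNN training via feature momentum. *ICML*, 2022.

Zhang, J., Xiao, L. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.

# Appendix

## A Convergence Analysis of GraphAP

### A.1 Setting and Lemmas

In this appendix, $C$ denotes a quantity bounded by a fixed polynomial in $K$ and $M$. It may change from line to line. We write $\mathbb E_t$ for expectation given the paths before iteration $t$. These paths determine $w_t$, $\delta_t$ and all stored vectors at the start of that iteration.

**Regularity.** Suppose that $\|z_k\|\le R_k$ for all $k$. We have $J_k=\sum_{j\le k}A_k\cdots A_{j+1}B_j$, and the norms of any distinct factors $A_i$ have product at most $M$. Hence

$$
\|J_k\|\le KM^2,\qquad \|\partial_{z_j}J_k\|\le M(M\cdot KM^2+M)\le2KM^4\quad(j<k),
\tag{6}
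$$

and $\|r_k\|\le C$. By the product rule, $J_k$ and $g$ are bounded by $C$, and their first derivatives in $(w,z_1,\dots,z_K)$ are bounded by $C$ and $C$-Lipschitz.

When the anchors equal the true embeddings, induction on $k$ shows that $\mathbb E[J_k\mid v_k=v]$ is the Jacobian of $h_v^k$, and so $\mathbb Eg=\nabla F$. It follows that $h_v^k$, its Jacobian, $\nabla F$ and $\nabla^2F$ are all bounded by $C$ and $C$-Lipschitz in $w$.

By (6) and the choice of $\eta$, we have $\|J_k\delta_t\|/\beta\le1$. Induction on $t$ now gives $\|U_v^k\|,\|c_v^k\|\le R_k$, so these bounds apply throughout the run. Moreover $\|Y_v^k\|,\|G_t\|\le C$, and each anchor moves by at most $2M\beta$ per iteration.

**Filters.** For a sequence $y$ and $a\in(0,1]$, define

$$
(S_ay)_t=\sum_{i<t}a(1-a)^{t-1-i}y_i,\qquad \dot y_t=y_{t+1}-y_t,\qquad \langle y\rangle=\frac1T\sum_{t<T}\mathbb E\|y_t\|.
$$

Then $m=S_\alpha G$ and $c_v^k=S_\beta U_v^k$. The kernel of $S_a$ is nonnegative and has mass at most one. Therefore $S_a$ increases neither $\langle\cdot\rangle$ nor any $\ell^q$ norm on $\{0,\dots,T-1\}$.

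**Lemma 1.** *For $a,b\in(0,1]$,*

$$
\big(S_a(y+\dot y/a)\big)_t=y_t-(1-a)^ty_0,
\tag{7}
$$

$$
\|S_a(I-S_b)y\|_\infty\le2\min\{1,a/b\}\,\|y\|_\infty .
\tag{8}
$$

*Proof.* Both sides of (7) vanish at $t=0$ and obey $u_{t+1}=(1-a)u_t+ay_t+\dot y_t$.

The generating function of the kernel of $S_a$ is $a\zeta/(1-(1-a)\zeta)$. This gives $b\,S_a(I-S_b)=a\,S_b(I-S_a)$. Both $S_a(I-S_b)$ and $S_b(I-S_a)$ have norm at most $2$ on $\ell^\infty$, which proves (8). ∎

The next lemma shows that holding a sample until the next visit acts like the filter $S_{\pi_v}$, up to a martingale.

**Lemma 2.** *Fix $k$ and write $\pi_v=\pi_v^k$. Let $\hat X(t)$ be determined by the paths up to and including iteration $t$, with $\|\hat X(t)\|\le B$. Set $X_v(0)=0$. Let $X_v(t+1)=\hat X(t)$ if $v_k=v$ in iteration $t$, and $X_v(t+1)=X_v(t)$ otherwise. Put $\bar X_v(t)=\mathbb E_t[\hat X(t)\mid v_k=v]$. For deterministic numbers $\theta_v$, any $a\in(0,1]$ and any $t$,*

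$$
\mathbb E\Big\|\Big(S_a\sum_v\theta_v\big(X_v-S_{\pi_v}\bar X_v\big)\Big)_t\Big\|^2\le4B^2a\sum_v\frac{\theta_v^2}{\pi_v}.
$$

*Proof.* Let $\mu_v(t)$ be $\mathbf 1[v_k=v]\,(\hat X(t)-X_v(t))$ minus its mean under $\mathbb E_t$. Then

$$
X_v(t+1)=(1-\pi_v)X_v(t)+\pi_v\bar X_v(t)+\mu_v(t),
$$

so $X_v-S_{\pi_v}\bar X_v=S_{\pi_v}\mu_v/\pi_v$.

Let $\kappa_v$ be the kernel of $S_aS_{\pi_v}$. Its entries lie in $[0,a]$ and sum to at most one, so $\sum_j\kappa_v(j)^2\le a$. The vector in the statement equals

$$
\sum_{i<t}\ \sum_v\frac{\theta_v}{\pi_v}\kappa_v(t-i)\,\mu_v(i).
$$

The terms indexed by $i$ are martingale differences. Exactly one node of layer $k$ is visited in iteration $i$, and centering does not increase a second moment. So the $i$-th term has second moment at most $4B^2\sum_v\theta_v^2\kappa_v(t-i)^2/\pi_v$. Summing over $i$ finishes the proof. ∎

At a given iteration, let $\bar g=\mathbb E_tg$, regarded as a function of the weights and all anchors. Let $H_v^k$, $\bar J_v^k$ and $\bar r_v^k$ be the means of $\partial_{z_k}g$, $J_k$ and $r_k$ under $\mathbb E_t[\,\cdot\mid v_k=v]$. Then $\partial\bar g/\partial c_v^k=\pi_v^kH_v^k$. Define

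$$
e_v^k=h_v^k(w_t)-c_v^k,\qquad \nu_v^k=\bar r_v^k-e_v^k,\qquad \mathcal E^2=\sum_{k,v}\pi_v^k\|e_v^k\|^2,
$$

with $e_v^0=\nu_v^0=0$. Note that $\mathcal E^2=\mathbb E_t\sum_k\|e^k_{v_k}\|^2$.

**Lemma 3.** *At every iteration,*

$$
\sum_{k,v}\pi_v^k\|\nu_v^k\|\le C\mathcal E^2,
\tag{9}
$$

$$
\Big\|\bar g+\sum_{k,v}\pi_v^kH_v^ke_v^k-\nabla F(w_t)\Big\|\le C\mathcal E^2,
\tag{10}
$$

$$
\Big\|\partial_w\bar g+\sum_{k,v}\pi_v^kH_v^k\bar J_v^k-\nabla^2F(w_t)\Big\|\le C\mathcal E .
\tag{11}
$$

*Proof.* Write $u=v_{k-1}$. By (1), (2) and the Markov property of the path,

$$
\nu_v^k=\mathbb E_t\Big[A_k\nu_u^{k-1}-\big(\phi^k_{vu}(w_t,z_{k-1}+e_u^{k-1})-f_k-A_ke_u^{k-1}\big)\ \Big|\ v_k=v\Big].
$$

The Taylor remainder here has norm at most $M\|e_u^{k-1}\|^2$. Since $\pi^kP^k=\pi^{k-1}$, we get

$$
\sum_v\pi_v^k\|\nu_v^k\|\le\lambda_k\sum_u\pi_u^{k-1}\|\nu_u^{k-1}\|+M\mathcal E^2 .
$$

Unrolling this recursion gives (9).

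For (10), expand $g$ on each path from the anchors to the true embeddings. The remainder is at most $C\sum_k\|e^k_{v_k}\|^2$. Now average over paths.

If the anchors are replaced by the true embeddings, the matrix in (11) vanishes by the chain rule. On each path, this replacement changes $\partial_wg$, $\partial_{z_k}g$ and $J_k$ by at most $C\sum_j\|e^j_{v_j}\|$. All of these are bounded by $C$, so averaging and Cauchy–Schwarz give (11). ∎

**Lemma 4.** *The anchor errors satisfy*

$$
\langle\mathcal E\rangle\le C\Big(\sqrt{n\beta}+\frac1{\beta T}\Big),\qquad \langle\mathcal E^2\rangle\le C\Big(n\beta+\frac1{\beta T}\Big).
$$

*Proof.* Fix $k$ and $v$. Write $\pi=\pi_v^k$ and $h_t=h_v^k(w_t)$, and let $\bar U_t=\mathbb E_t[f_k+J_k\delta_t/\beta\mid v_k=v]$. Define $b$ by $\bar U=h+\dot h/\beta+b$.

Compare $f_k$ and $J_k$ with their values at the true embeddings. Using (6), the identity $2KM^4\eta/\beta=K^{-2}$ and the smoothness of $h_v^k$, we obtain

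$$
\|b_t\|\le\mathbb E_t\Big[\lambda_k\|e^{k-1}_{v_{k-1}}\|+K^{-2}\sum_{j<k}\|e^j_{v_j}\|\ \Big|\ v_k=v\Big]+C\beta .
\tag{12}
$$

By (7),

$$
c_v^k-h=S_\beta(U_v^k-S_\pi\bar U)-S_\beta(I-S_\pi)\bar U+S_\beta b-(1-\beta)^th_0 .
$$

The first term has second moment at most $C\beta/\pi$, by Lemma 2. The second has squared norm at most $C\min\{1,\beta/\pi\}^2\le C\beta/\pi$, by (8).

Let $\varepsilon_k(t)^2=\sum_v\pi_v^k\,\mathbb E\|e_v^k(t)\|^2$. Apply Minkowski's inequality in $L^2(\pi^k\otimes\mathbb P)$, and conditional Jensen to each term of (12). This gives

$$
\varepsilon_k\le C\sqrt{n\beta}+C(1-\beta)^t+S_\beta\Big(\lambda_k\varepsilon_{k-1}+K^{-2}\sum_{j<k}\varepsilon_j\Big).
$$

For $q\in\{1,2\}$, let $N_k=\max_{j\le k}\big(\frac1T\sum_{t<T}\varepsilon_j(t)^q\big)^{1/q}$. Then $N_0=0$ and

$$
N_k\le C\sqrt{n\beta}+C(\beta T)^{-1/q}+(\lambda_k+1/K)\,N_{k-1},
$$

with $C$ independent of $k$. Since $\prod_k(\lambda_k+1/K)\le3M$, we conclude that $N_K\le C(\sqrt{n\beta}+(\beta T)^{-1/q})$. The cases $q=1$ and $q=2$ give the two claims. ∎

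**Lemma 5.** *Let $\Gamma_t=\nabla F(w_t)$. Then*

$$
\langle m-\Gamma\rangle\le C\Big(\frac1{\beta T}+n\beta+\sqrt\alpha+\frac{\beta\sqrt{n\beta}}\alpha\Big).
$$

*Proof.* For each layer, use the notation of Lemma 2 with $\hat X(t)=H^k_{v_k}(t)\,(r_k+J_k\delta_t/\alpha)$. The held value $X_v^k$ is the stored probe multiplied by the value that $H_v^k$ had when the probe was drawn. The conditional mean is

$$
\bar X_v^k=H_v^k\big(e_v^k+\nu_v^k+\bar J_v^k\delta/\alpha\big).
\tag{13}
$$

Below we drop the indices $(k,v)$, and $\sum$ runs over them. The stored probes are determined before the current path is drawn, so

$$
\mathbb E_tG_t=\bar g+\partial_w\bar g\,\delta/\alpha+\sum\pi HY.
$$

Hence $G-\Gamma-\dot\Gamma/\alpha=Q_1+\dots+Q_5$, where

$$
\begin{aligned}
Q_1&=G-\mathbb E_tG, & Q_2&=\sum\pi\,(HY-X),\\
Q_3&=\sum\pi\,(X-S_\pi\bar X), & Q_4&=-\sum\pi\,(I-S_\pi)\bar X,\\
Q_5&=\bar g+\partial_w\bar g\,\delta/\alpha+\sum\pi\bar X-\Gamma-\dot\Gamma/\alpha .
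\end{aligned}
$$

By (7) and $\beta\le\alpha$,

$$
\langle m-\Gamma\rangle\le\frac C{\beta T}+\sum_{i=1}^5\langle S_\alpha Q_i\rangle .
$$

*Terms $Q_1$ and $Q_3$.* The sequence $Q_1$ consists of martingale differences bounded by $C$, so $\langle S_\alpha Q_1\rangle\le C\sqrt\alpha$. Lemma 2 with $\theta_v=\pi_v^k$, applied to each layer, gives the same bound for $Q_3$.

*Term $Q_2$.* The weights and every anchor move by at most $C\beta$ per iteration, and therefore so does $H$. Thus $\|HY-X\|$ is at most $C\beta$ times the time since the last visit. It is zero before the first visit. Visits are independent events of probability $\pi$, so $\mathbb E\|HY-X\|\le C\beta/\pi$. Hence $\langle S_\alpha Q_2\rangle\le Cn\beta$.

*Term $Q_4$.* We treat the three parts of (13) separately.

* The sequence $He$ is bounded by $C$ and has increments at most $C\beta$. By (7), $\|((I-S_\pi)He)_t\|\le C(1-\pi)^t+C\beta/\pi$. Its contribution is at most $C(n/T+n\beta)$, and $n/T\le1/(\beta T)$.
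* We have $\langle S_\alpha(I-S_\pi)H\nu\rangle\le2\langle H\nu\rangle$. By (9), this part contributes at most $C\langle\mathcal E^2\rangle$.
* The sequence $H\bar J\delta/\alpha$ is bounded by $C\eta/\alpha$. By (8), applying $S_\alpha(I-S_\pi)$ leaves at most $C\eta/\pi$. Its contribution is at most $Cn\beta$.

*Term $Q_5$.* We have $\|\dot\Gamma_t-\nabla^2F(w_t)\delta_t\|\le C\eta^2$. Substituting (13) and applying Lemma 3 gives

$$
\|Q_5\|\le C\mathcal E^2+C\frac\beta\alpha\,\mathcal E+C\beta .
$$

Adding these bounds and applying Lemma 4 proves the claim. ∎

### A.2 Proof of Theorem 1

By the definition of $\delta_t$,

$$
\Gamma_t^\top\delta_t\le-\eta\|m_t\|+\eta\|m_t-\Gamma_t\|\le-\eta\|\Gamma_t\|+2\eta\|m_t-\Gamma_t\| .
$$

Smoothness gives $F(w_{t+1})\le F(w_t)+\Gamma_t^\top\delta_t+C\eta^2$. Summing over $t$ and taking expectations yields

$$
\mathbb E\|\nabla F(w_\tau)\|\le\frac M{\eta T}+C\eta+2\langle m-\Gamma\rangle .
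$$

Lemma 5 now gives (5). With the stated parameters, each of the four terms in parentheses in (5) is at most $\epsilon'$. ∎

## B Analysis of the Lower Bound

### B.1 Setting and Lemmas

The notation introduced here is local to this appendix. Fix a smooth step function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and has positive derivative in between. Let $\mathrm{up}_{a,b}$ be its rescaling to $[a,b]$, and let $\mathrm{dn}_{a,b}=1-\mathrm{up}_{a,b}$.

**One stage.** For $0<\sigma\le1/10$, define functions on $[0,\infty)$ that vanish at $0$ by

$$
\rho'=\mathrm{dn}_{\sigma,2\sigma},\quad L'=\mathrm{up}_{\sigma,2\sigma}\,\mathrm{dn}_{3,4},\quad W'=\mathrm{up}_{\sigma,2\sigma}\,\mathrm{dn}_{0.9,1},\quad V'=\mathrm{up}_{2,3}.
$$

Let $\chi=\mathrm{up}_{0.8,0.9}$. For a unit vector $s$ and a vector $y$, write $r=\|y\|$ and $c=s^\top y/r$, and put

$$
\Phi_s(y)=L(r)-2W(r)\chi(c),\qquad \Pi(y)=\rho(r)\,y/r .
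$$

These are smooth, since $\Phi_s=0$ and $\Pi(y)=y$ for $r\le\sigma$. We have $|\Phi_s|=O(1)$ and $\|\Pi\|\le2\sigma$. The $i$-th derivatives of $y/r$ are $O(r^{-i})$, and $W(r),\rho(r)\le r$. So for $i=1,2,3$, the $i$-th derivatives of $\Phi_s$, $\Pi$ and $V(\|y\|)$ are $O(\sigma^{1-i})$.

**Lemma 6.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\|y-s\|^2>1/2$ and $\kappa\ge0$, with $\kappa=0$ if $\|y-s\|\ge1$. Then*

$$
\big\|\nabla_y\big[V(\|y\|)+\Phi_s(y)-s^\top\Pi(y)\big]+\kappa(y-s)\big\|\ge c_0 .
$$

*Proof.* At $y=0$ the vector is $-s$. Elsewhere, its radial component and the length of its tangential component are

$$
\mathcal R=V'+L'-2W'\chi-\rho'c+\kappa(r-c),\qquad \mathcal T=\sqrt{1-c^2}\Big(\frac{2W\chi'+\rho}r+\kappa\Big).
$$

Points with $r\in[0.9,1]$ and $c\ge0.8$ are excluded, since they have $\|y-s\|^2\le0.4$. So whenever $r\ge0.9$, we have $W'\chi=\rho'=0$ and $V'+L'\ge1$.

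Suppose first that $|c|\ge0.9$. Note that $\kappa=0$ if $c<0$.

* If $r\ge0.9$, then either $r>1$ or $\kappa=0$, so $\mathcal R\ge1$.
* If $r<0.9$, then $\mathcal R=(1-\rho')(1-2\chi)-\rho'c+\kappa(r-c)$. Each of these terms is zero or has the sign of $-c$, and $|\mathcal R|\ge0.9$.

Now suppose that $|c|<0.9$ and $\kappa=0$.

* If $r\ge0.9$, then $\mathcal R\ge1$.
* If $r\le4\sigma$, then $\rho/r\ge1/4$, so $\mathcal T\ge0.1$.
* Otherwise $\mathcal R=1-2\chi$ and $W\ge r/2$, so $\mathcal T\ge0.4\chi'$. The function $|1-2\chi|+\chi'$ has a positive minimum on $[-1,1]$.

In these three cases the norm is at least an absolute constant $c_1>0$. Finally, if $|c|<0.9$ and $\kappa>0$, then $\|y-s\|<1$, and the norm is at least $\max\{0.4\kappa,\ c_1-\kappa\}\ge c_1/4$. ∎

**The random network.** Set

$$
N=\Big\lfloor\frac{c_0}{3\epsilon}\Big\rfloor\le n^{2/3},\qquad q=\lceil200\ln n\rceil,\qquad \sigma^2=\frac1{12Nq}.
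$$

Taking $\epsilon_0$ small makes $n$ and $N$ as large as we need. The weights are $w=(y_1,\dots,y_N)$ with $y_j\in\mathbb R^q$, and $w_0=0$. Independently for each stage $j\in[N]$, draw the following.

* A *secret* $s_j$, uniform in $\{\pm q^{-1/2}\}^q$.
* Independently for each node $v$ and each $i\in[q]$, *shares* $(a_{vjil})_{l\in[q]}\in\{\pm1\}^q$, uniform subject to $\prod_la_{vjil}=\sqrt q\,s_{ji}$.
* For each edge $(v,u)$, *bits* $b_{vujil}\in\{\pm1\}$ with mean $\sigma a_{vjil}$, all independent given the shares.

Let $\gamma(0)=0$ and $\gamma'=\mathrm{dn}_{3/4,7/8}$. Define $D_0=0$ and

$$
D_j=\sum_{j'\le j}\|y_{j'}-s_{j'}\|^2,\qquad \Theta_j=\mathrm{dn}_{1/4,3/8}(D_{j-1})\,\mathrm{up}_{5/8,3/4}(D_j).
$$

The supports of the $\Theta_j$ are closed and pairwise disjoint. Each $D_j$ is quadratic with $\|\nabla D_j\|=2\sqrt{D_j}$, so the first three derivatives of $\Theta_j$ and $\gamma(D_j)$ are $O(1)$.

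Fix a smooth odd function $\psi$ with $|\psi|\le1$ and $\psi=1$ on $[1/2,\infty)$. Features have coordinates $(j,i,l)$, and the input features are zero. Define the messages, a decoder and the common loss of all nodes by

$$
\phi_{vu}(w)_{jil}=\Theta_j(w)\,b_{vujil},\qquad \hat s_j(z)_i=q^{-1/2}\prod_l\psi(z_{jil}/\sigma),
$$

$$
\ell(w,z)=\frac1N\sum_{j=1}^N\Big[A\gamma(D_j)+V(\|y_j\|)+\Theta_j\Phi_{s_j}(y_j)-\hat s_j(z)^\top\Pi(y_j)\Big].
$$

For $i=1,2,3$, the $i$-th derivative of $\hat s_j^\top\Pi$ is at most $\operatorname{poly}(q)\,\sigma^{1-i}$.

It remains to choose $A$. Write $NF=\sum_j[A\gamma(D_j)+V(\|y_j\|)]+Q$, where $Q$ collects the last two kinds of terms. Since $\psi(0)=0$, the $j$-th term of $Q$ vanishes outside the support of $\Theta_j$. Also, each embedding $h_v$ is $O(q)$-Lipschitz. Hence $\|\nabla Q\|\le A_0$ for some $A_0=\operatorname{poly}(q)$, for every outcome of the draw. We set $A=A_0+1$.

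**Lemma 7.** *Every such network satisfies Assumption 1 with $M=\operatorname{poly}(q)$.*

*Proof.* The messages have norm at most $q$, and their first three derivatives are $O(q)$. Take $R_0=1$, $R_1=q+1$ and $\lambda_1=1$.

The first derivative of $\ell$ is an average of terms of norm $\operatorname{poly}(q)$. For the second and third derivatives, the $\gamma$ terms contribute $O(A)$. At most one term $\Theta_j\Phi_{s_j}$ is nonzero near any point. The remaining terms involve disjoint groups of variables for different $j$, so the norm of their sum's second or third derivative is at most the largest individual norm. These contributions are therefore at most $\operatorname{poly}(q)\,\sigma^{-2}/N=\operatorname{poly}(q)$.

Finally, $\ell\ge-O(1)$ and $\ell(0,\cdot)\le A+O(1)$, which bounds $F(0)-\inf F$. ∎

Let $\mathcal G$ be the event that $a_{vjil}\cdot\frac1n\sum_ub_{vujil}\ge\sigma/2$ for all indices. By Hoeffding's inequality, it fails with probability at most $nNq^2e^{-n\sigma^2/8}$. This tends to zero as $n\to\infty$, because $n\sigma^2\ge n^{1/3}/(12q)$. On $\mathcal G$ we have $\hat s_j(h_v(w))=s_j$ whenever $\Theta_j(w)=1$.

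**Lemma 8.** *On $\mathcal G$, if $D_N(w)>3/4$, then $\|\nabla F(w)\|\ge c_0/N$.*

*Proof.* Suppose first that some $D_j$ lies in $[1/4,3/4]$. Differentiate along the unit vector whose blocks are $(y_{j'}-s_{j'})/\sqrt{D_j}$ for $j'\le j$ and zero afterwards. Every $D_{j'}$ has nonnegative derivative, and $D_j$ has derivative $2\sqrt{D_j}\ge1$. The $V$ terms have derivative zero, because $\|y_{j'}\|<2$ for $j'\le j$. So the derivative of $NF$ is at least $A-A_0=1$.

Otherwise, some $j$ has $D_{j-1}<1/4$ and $D_j>3/4$. Then $\|y_j-s_j\|^2>1/2$. Near $w$ we have $\Theta_j=1$, and all other $\Theta_{j'}$ vanish. So $\nabla_{y_j}(NF)$ is the vector in Lemma 6, with $\kappa=2A\sum_{j'\ge j}\gamma'(D_{j'})$. This $\kappa$ is nonnegative and vanishes if $\|y_j-s_j\|\ge1$, so Lemma 6 applies. ∎

### B.2 Proof of Theorem 2

We may assume that the method runs for exactly $nN^2$ iterations. Split them into $N$ windows of length $nN$, and count the output as a final query in window $N$.

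**Masking.** Call $w$ *$j$-blind* if $s_j^\top y_j\le\|y_j\|/4$. At such a point, $\|y_j-s_j\|^2\ge15/16$. Therefore, in a neighborhood of $w$, we have $D_{j'}>7/8$ for all $j'\ge j$, and the term $W\chi$ of $\Phi_{s_j}$ vanishes.

Define the *$j$-masked network* by replacing $D_{j'}$ with $1$ for all $j'\ge j$ and deleting that term. It agrees with the true network near every $j$-blind point, for all $z$. It involves only $s_1,\dots,s_{j-1}$ and the bits of stages up to $j$.

Consider the run in which the queries of window $j$ are answered by the $j$-masked network. If every query of window $j$ is $j$-blind, for every $j$, then this run coincides with the true run. Its output then has $D_N\ge15/16$. We show that this happens with high probability.

**One window reveals nothing.** In window $j$, a given node is drawn as the training node at least $2Nq$ times with probability at most

$$
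\binom{nN}{2Nq}n^{-2Nq}\le\Big(\frac e{2q}\Big)^{2Nq}\le2^{-q}.
$$

Condition on a sequence of paths in which this happens to no node in window $j$. Condition also on the method's own randomness and on all stages other than $j$. In the masked run, the queries of window $j$ then depend on stage $j$ only through the bits on the edges drawn in that window.

For each share there are at most $2Nq$ such bits. Their joint laws under the two values of the share have Kullback–Leibler divergence at most

$$
2Nq\,\sigma\ln\frac{1+\sigma}{1-\sigma}\le6Nq\sigma^2=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two laws therefore have a common component of mass $1/2$. We may generate the observed bits by tossing an independent fair coin for each share, and using this common component on heads. Call the share *erased* in that case.

Except with probability $nq2^{-q}$, every pair $(v,i)$ has an erased share. Given such coin outcomes, the other shares are jointly uniform and independent of $s_j$. All queries of window $j$ are then independent of $s_j$. By Hoeffding's inequality, each of them fails to be $j$-blind with probability at most $e^{-q/32}\le n^{-6}$.

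**Conclusion.** There are at most $n^2N^2+1$ queries. The probability that $\mathcal G$ fails or that some query is not blind is at most

$$
nNq^2e^{-n\sigma^2/8}+Nn(q+1)2^{-q}+(n^2N^2+1)\,n^{-6}.
$$

This is below $1/2$ when $\epsilon_0$ is small. So with probability at least $1/2$, Lemma 8 gives $\|\nabla F(\hat w)\|\ge c_0/N\ge3\epsilon$.

Averaging over the draw yields a fixed network with $\mathbb E\|\nabla F(\hat w)\|>\epsilon$. By Lemma 7, it satisfies Assumption 1 with $M=(\log n)^{C_*}$. Since $nN^2\ge c_*n\epsilon^{-2}$, the theorem follows. ∎
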